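# Learning a Gaussian Mean from Untrusted Data to High Accuracy in Singly Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean of a Gaussian $N(\mu,I_d)$ when only an $\alpha$ fraction of the data comes from it and an adversary supplies the rest. The learner outputs a list of candidates, one of which must lie within $\varepsilon$ of $\mu$. Such lists are useful when a few trusted samples are available to choose among them, and when the data is a mixture with outliers. Chen, Compton, Kane and Li showed that, for small $\alpha$ and $\varepsilon$, the optimal list size is $e^{\Theta(t)}$, where $t=1+\log^2(1/\alpha)/\varepsilon^2$. Their algorithm takes time $d^{O(t)}+\exp\exp(\tilde O(t))$.

Our main result removes the doubly exponential term. We find a list of size $e^{O(t)}$ using $(2+d/t)^{O(t)}\,\mathrm{poly}(1/\varepsilon)$ samples and time, for every $\alpha\in(0,1)$. At constant accuracy this is quasi-polynomial in $d$ and $1/\alpha$. We also show that statistical query algorithms need complexity $(d/t)^{\Omega(t)}$ once $t$ and $d/t$ exceed absolute constants, so in that model the exponent is optimal up to a constant factor.

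## 1 Introduction

Large datasets are often assembled from contributors whom the learner cannot check. Records gathered from a crowd or from the web may come mostly from the wrong population, and some may be designed to mislead. When the genuine records are a minority, no single estimate can be reliable, because the remaining records can imitate several other populations. The learner can still return a short *list* containing one good estimate. In this paper we study how much computation is needed to make that estimate accurate.

We focus on the basic case in which the genuine records are Gaussian with identity covariance and make up an $\alpha$ fraction of the data. Most work on this problem asks for a list of size $O(1/\alpha)$. The best possible error is then of order $\sqrt{\log(1/\alpha)}$, so the Gaussian that is found may have almost no overlap with the true one.

Two applications call for much smaller error. In semi-verified learning, a small trusted sample selects a member of the list. Its size need only be logarithmic in the length of the list, so a longer and more accurate list is a good trade. In learning mixtures with outliers, an accurate list locates every component, even when the components overlap.

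Chen, Compton, Kane and Li (2025) discovered that any accuracy $\varepsilon$ can be reached with a list whose size does not depend on the dimension. They proved that the optimal size is $L=\exp(\Theta(\log^2(1/\alpha)/\varepsilon^2))$, and gave an algorithm with sample complexity and running time
$$d^{O(\log L)}+\exp\exp\big(\tilde O(\log L)\big).$$
Even for constant $\varepsilon$, the second term is more than exponential in $1/\alpha$. Their work leaves open whether that term is needed.

**Main results.** Let $t=1+\log^2(1/\alpha)/\varepsilon^2$. We answer three questions.

*Is doubly exponential time necessary?* No. Theorem 2 gives a list of size $e^{O(t)}$ with $(2+d/t)^{O(t)}\mathrm{poly}(1/\varepsilon)$ samples and time. For $\alpha\le1/2$ and $d\ge2$ this is at most $d^{O(\log L)}$, with no additive term. For example, if $d=\mathrm{poly}(1/\alpha)$ and $\varepsilon$ is constant, the bound falls from $\exp\exp(\tilde O(\log^2(1/\alpha)))$ to $\exp(O(\log^3(1/\alpha)))$.

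*Can the exponent be improved further?* Not by more than a constant factor, for statistical query algorithms. Theorem 3 gives a lower bound of $(d/t)^{\Omega(t)}$, which holds even for lists of size $e^{d/4}$.

*Do lists help when outliers are rare?* Yes. If a fraction $\lambda=1-\alpha\le 1/2$ of the data is corrupted, a single estimate must have error $\Omega(\lambda)$. For any $c\ge1$, our algorithm reaches error $\lambda/c$ with $e^{O(c^2)}$ candidates in time $d^{O(c^2)}\mathrm{poly}(1/\lambda)$, for $d\ge2$.

The algorithm compares the data with a synthetic Gaussian sample centered at the current guess, and deletes regions where the data is denser. We show that the remaining set has Gaussian measure at least $1/2$ and almost entirely misses a halfspace that faces $\mu$. We then show that any such set reveals a direction with *constant* correlation to the normal of that halfspace, with probability $e^{-O(t)}$. Constant correlation gives geometric convergence, so no exhaustive search over a subspace is needed.

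**Related Work.** List-decodable learning goes back to Balcan et al. (2008). Charikar et al. (2017) gave the first efficient mean estimator and introduced semi-verified learning. Faster algorithms under a covariance bound followed (Cherapanamjeri et al., 2020; Diakonikolas et al., 2021). For Gaussians, Diakonikolas et al. (2018) and Kothari et al. (2018) use higher moments to reach error polylogarithmic in $1/\alpha$ in quasi-polynomial time. The error in all of these results grows as $\alpha\to0$. Diakonikolas and Kane (2020) learn spherical mixtures without separation in quasi-polynomial time, but without outliers.

Several of our tools have precedents. Removing points by thresholding a polynomial is the filtering method of Diakonikolas et al. (2016, 2018). Goel et al. (2024) filter until the low-degree moment matrix is dominated by that of a reference distribution. Our filter restricts the data and the reference to the *same* set, and then uses what remains of the reference. One-sided polynomial approximations come from reliable learning (Kanade and Thaler, 2014), where Diakonikolas et al. (2024) also improve a hypothesis by steps in randomly guessed directions. De et al. (2019) use gradients of Gaussian-smoothed functions to find relevant directions. Our pruning step is a version of the list reduction of Diakonikolas et al. (2018).

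The lower bound uses the hidden direction construction of Diakonikolas et al. (2017) and the correlation argument of Feldman et al. (2017). Diakonikolas et al. (2018) applied these to list decoding with large error. Closely related computational limits are known for realizable contamination, where the observed density is bounded by multiples of the Gaussian density from both sides (Diakonikolas et al., 2026; Verchand et al., 2026). We include a short proof in order to obtain the same exponent as in our upper bound.

## 2 The Model

We write $\gamma_\theta=N(\theta,I_d)$ and $\gamma=\gamma_0$. The norm $\|\cdot\|$ is Euclidean, $\|p\|_\gamma$ is the $L^2(\gamma)$ norm, and $\Phi$ is the standard normal distribution function. For a unit vector $v$, let $x_v=\langle x,v\rangle$. Logarithms are natural, and $\log_+=\max(\log,0)$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants. Running time counts operations on real numbers and draws of uniform or Gaussian random variables.

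### 2.1 The List-Decoding Model

**Definition 1.** Points $X_1,\dots,X_n\in\mathbb R^d$ form an *$\alpha$-pure sample* of $\gamma_\mu$ if they are generated as follows. First, $\lceil\alpha n\rceil$ *inliers* are drawn independently from $\gamma_\mu$. An adversary then sees the inliers, adds the remaining points, and orders all the points arbitrarily.

The learner knows $\alpha\in(0,1)$ and a target accuracy $\varepsilon\in(0,1]$. It must output a list containing a point within $\varepsilon$ of $\mu$. No bound on $\mu$ is given. Throughout,
$$a=\log\frac1\alpha,\qquad t=1+\frac{a^2}{\varepsilon^2},\qquad T=\frac1\varepsilon\Big(2+\frac dt\Big)^t. \tag{1}$$

#### 2.1.1 Semi-Verified Learning

Here the learner also receives $n_0$ independent trusted samples from $\gamma_\mu$ and must output one estimate. As Chen et al. (2025) observed, an accurate list reduces this problem to hypothesis selection. We use the following standard form, proved in Appendix A.2.

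**Lemma 1.** *Let $\mathcal L$ be a list that is independent of the trusted samples and contains a point within $\varepsilon$ of $\mu$. With probability at least $1-\delta$, the member of $\mathcal L$ nearest to the trusted sample mean is within $\varepsilon+\sqrt{8\log(|\mathcal L|/\delta)/n_0}$ of $\mu$.*

#### 2.1.2 Mixtures with Outliers

Here the data is drawn independently from $\pi_0Q+\sum_{i\ge1}\pi_i\gamma_{\mu_i}$, where $Q$ is arbitrary and $\pi_i\ge\pi$ for all $i\geq1$. The means need not be separated. By a Chernoff bound, the data contains at least $\pi n/2$ points from every component, except with probability $\pi^{-1}e^{-\pi n/8}$. Each component can therefore play the role of the inliers, with $\alpha=\pi/2$.

## 3 Deleting dense regions reveals the direction of the mean

Suppose our current guess is the origin, and the true mean $\theta$ has norm about $r$. The data distribution is at least $\alpha\gamma_\theta$. For any fixed $\Lambda>1$, its density therefore exceeds $\Lambda$ times that of $\gamma$ on a halfspace with normal $\theta$. If we could delete every region with such an excess, the remaining set would miss this halfspace. We show that polynomials of low degree find enough of these regions.

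Given $r>0$, set
$$\tau=4+r+\frac{4a}{r},\qquad m=\lceil10^4\tau^2\rceil,\qquad D=\binom{d+m}{m},\qquad \Lambda=2-\alpha+2r,$$
$$B=\frac{4\Lambda D}{r},\qquad \zeta=re^{-3m},\qquad \kappa=\frac{\zeta}{2\Lambda B},\qquad N=\lceil de^{53\tau^2}\rceil. \tag{2}$$
Let $\phi(x)\in\mathbb R^D$ list the orthonormal Hermite polynomials of degree at most $m$. Then $\mathbb E_\gamma\|\phi\|^2=D$, and every polynomial $p$ of degree at most $m$ satisfies
$$p(x)^2\le\|p\|_\gamma^2\,\|\phi(x)\|^2. \tag{3}$$

> **Algorithm 1: Direction$(P,G,r)$**
>
> **Inputs:** Empirical measures $P$ (the data) and $G$ (a reference sample), and a radius $r$.
>
> 1. Let $\sigma=P-\Lambda G$, and set $K=K_0:=\{x:\|\phi(x)\|^2\le B\}$.
> 2. While some polynomial $p$ of degree at most $m$ with $\|p\|_\gamma=1$ has $\int_Kp^2\,d\sigma>\zeta$: choose $s\in[0,B]$ to maximize $\sigma(K\cap\{p^2>s\})$, and replace $K$ by $K\cap\{p^2\le s\}$.
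> 3. Draw $y,z_1,\dots,z_N$ independently from $\gamma$, and let $S=\frac1N\sum_iz_i\,\mathbf 1\{(y+z_i)/\sqrt2\in K\}$.
> 4. Return $u=-S/\|S\|$, or any unit vector if $S=0$.

The loop stops exactly when the matrix $\zeta I-\int_K\phi\phi^\top d\sigma$ is positive semidefinite. Symmetric Gaussian elimination either confirms this or finds a suitable $p$. The threshold $s$ is found by sorting the values of $p^2$ on the two samples.

A *threshold set of degree $j$* is a set $\{q>0\}$ or $\{q\ge0\}$, where $q$ is a polynomial of degree at most $j$. Call the pair $(P,G)$ *regular for $(\theta,r)$* if
$$P(A)\ge\alpha\gamma_\theta(A)-\kappa\qquad\text{and}\qquad|G(A)-\gamma(A)|\le\kappa \tag{4}$$
whenever $A$ is an intersection of at most $B/\zeta+2$ threshold sets of degree $2m$. Condition (4) only bounds $P$ from below, so it places no restriction on the outliers.

**Theorem 1.** *On every input, the loop in Algorithm 1 runs at most $B/\zeta$ times. Suppose that $r/2\le\|\theta\|\le r$ and that $(P,G)$ is regular for $(\theta,r)$. Let $v=\theta/\|\theta\|$. Then:*

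1. *The final set $K$ satisfies $\gamma(K)\ge1/2$.*
2. *It also satisfies $\gamma(K\cap\{x_v\ge2\tau\})\le e^{-200\tau^2}$.*
3. *With probability at least $e^{-27\tau^2}$, the output satisfies $\langle u,v\rangle\ge1/10$.*

**Proof.** In any iteration, $p^2\le B$ on $K$ by (3). Hence
$$\zeta<\int_Kp^2\,d\sigma=\int_0^B\sigma(K\cap\{p^2>s\})\,ds.$$
The deleted set therefore has $\sigma$-measure, and so also $P$-measure, greater than $\zeta/B$. The deleted sets are disjoint. This bounds the number of iterations, and shows that $\sigma(K_0\setminus K)\ge0$.

*Part 1.* Markov's inequality gives $\gamma(K_0)\ge1-D/B=1-r/(4\Lambda)$. By (4),
$$P(K_0\setminus K)\ge\Lambda\big(G(K_0)-G(K)\big)\ge\Lambda-\frac r4-\Lambda\gamma(K)-2\Lambda\kappa.$$
The total variation distance between $\gamma_\theta$ and $\gamma$ is at most $r/2$, so
$$P(K)\ge\alpha\gamma(K)-\frac r2-\kappa.$$
The two left sides sum to at most $1$. Since $B\ge8$ and $\zeta\le r$, we have $(2\Lambda+1)\kappa\le3\Lambda\kappa\le r/4$. Therefore
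$$(\Lambda-\alpha)\gamma(K)\ge\Lambda-1-r=\frac{\Lambda-\alpha}{2}.$$

*Part 2.* We have $\log\Lambda\le1-\alpha+2r\le a+2r$. Since $r/2\le\|\theta\|\le r$,
$$\|\theta\|\tau\ge2r+\|\theta\|^2+2a\ge a+\log\Lambda+\|\theta\|^2/2.$$
It follows that for every $x$,
$$\alpha\frac{d\gamma_\theta}{d\gamma}(x)-\Lambda\ \ge\ \Lambda\big(e^{\|\theta\|(x_v-\tau)}-1\big)\ \ge\ \Lambda\|\theta\|(x_v-\tau). \tag{5}$$

Lemma 5 in Appendix A.1 gives a univariate polynomial $p_*$ of degree $m$ such that, for $g\sim N(0,1)$,
$$p_*\ge1\text{ on }[2\tau,\infty),\qquad \mathbb E\,p_*(g)^2\le W:=2e^{2m},\qquad \mathbb E\big[p_*(g)^2(\tau-g)_+\big]\le2e^{-200\tau^2}. \tag{6}$$
Let $q(x)=p_*(x_v)^2$. The loop has stopped, so $\int_Kq\,d\sigma\le\zeta W$. Also, $q\le WB$ on $K$ by (3). Apply (4) to the sets $K\cap\{q>s\}$ and integrate over $s\in[0,WB]$. This gives
$$\int_Kq\,(\alpha\,d\gamma_\theta-\Lambda\,d\gamma)\le\int_Kq\,d\sigma+(1+\Lambda)\kappa WB\le2\zeta W.$$
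By (5) and $\Lambda\|\theta\|\ge r/2$,
$$\int_Kq(x)(x_v-\tau)\,d\gamma\le\frac{4\zeta W}{r}=8e^{-m}\le e^{-200\tau^2}.$$
By (6), the left side is at least $\tau\,\gamma(K\cap\{x_v\ge2\tau\})-2e^{-200\tau^2}$. Part 2 follows because $\tau\ge4$.

*Part 3.* Let $y,z\sim\gamma$ be independent, so that $x=(y+z)/\sqrt2$ has law $\gamma$. Define
$$K_y=\sqrt2K-y,\qquad H(y)=\gamma(K_y),\qquad H'(y)=\Pr_z(x\in K,\ x_v\ge2\tau).$$
Note that $x\in K$ exactly when $z\in K_y$. By Part 1, $\mathbb EH(y)\ge1/2$, so $H(y)\ge1/4$ with probability at least $1/3$. Since $\Pr(y_v<-\tau)\le e^{-8}$, the set
$$A=\{y:H(y)\ge1/4,\ y_v\ge-\tau\}$$
has $\gamma(A)\ge1/4$.

By Lemma 4(a) in Appendix A.1, translating a set of measure at least $1/4$ by $\pm5\tau v$ leaves it with measure at least $e^{-25\tau^2}/16\ge e^{-26\tau^2}$. We apply this to $A$, and to $K_{y_0}$ for each $y_0\in A$. Thus $\gamma(A+5\tau v)\ge e^{-26\tau^2}$, and $H\ge e^{-26\tau^2}$ throughout $A+5\tau v$. By Part 2 and Markov's inequality, $\Pr(H'(y)>e^{-100\tau^2})\le e^{-100\tau^2}$. Hence, with probability at least $\frac12e^{-26\tau^2}$,
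$$y_v\ge4\tau,\qquad H(y)\ge e^{-26\tau^2},\qquad H'(y)\le e^{-100\tau^2}. \tag{7}$$

Fix such a $y$. Write $H=H(y)$ and $\bar z=\mathbb E[z\mid z\in K_y]$. Lemma 4(b) gives $\|\bar z\|\le\sqrt{52}\,\tau$. If $x_v<2\tau$, then $z_v=\sqrt2x_v-y_v<-\tau$. So only the event counted by $H'(y)$ can contribute positively to $\mathbb E[(z_v+\tau)\mathbf 1_{K_y}]$. By Cauchy–Schwarz,
$$\langle\bar z,v\rangle+\tau=\frac{\mathbb E[(z_v+\tau)\mathbf 1_{K_y}]}{H}\le\frac{\sqrt{(1+\tau^2)H'(y)}}{H}\le\sqrt{1+\tau^2}\,e^{-24\tau^2}\le\frac\tau{10}.$$

Finally, $\mathbb ES=H\bar z$ and $\mathbb E\|S-H\bar z\|^2\le d/N\le e^{-\tau^2}H^2$. With probability at least $1/2$, therefore, $\|S-H\bar z\|\le H\tau/10$. In that case $\langle-S,v\rangle\ge0.8H\tau$ and $\|S\|\le8H\tau$, so $\langle u,v\rangle\ge1/10$. The total probability is at least $\frac14e^{-26\tau^2}\ge e^{-27\tau^2}$. ∎

Part 3 uses nothing about $K$ beyond Parts 1 and 2. From a point $y$ deep inside the missing halfspace, a Gaussian must move by order $\tau$ along $-v$ to reach $K$. It reaches $K$ with probability $e^{-O(\tau^2)}$, so its whole mean displacement has length $O(\tau)$. The two lengths are comparable, which is why the correlation does not depend on $d$, $\alpha$ or $r$.

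## 4 Turning directions into a short list

We now take steps in the directions returned by Algorithm 1, with geometrically decreasing step sizes. The logarithm of the inverse success probability at radius $r$ is of order $1+r^2+a^2/r^2$. The last term sums to $O(t)$ over the radii above $\varepsilon$. To control the term $r^2$ when the guess is far from $\mu$, we shrink the data and add Gaussian noise, so that the effective radius never exceeds
$$r_0=\sqrt{1+a}.$$

### 4.1 Algorithm description

Draw $\xi_1,\dots,\xi_n\sim\gamma$ once, and let $G$ be their empirical measure. For $w\in\mathbb R^d$ and $\rho\in(0,1]$, let $P_{w,\rho}$ be the empirical measure of the points
$$\rho(X_i-w)+\sqrt{1-\rho^2}\,\xi_i,\qquad i=1,\dots,n.$$
For fixed $w$, the transformed inliers have law $\gamma_{\rho(\mu-w)}$. We also set
$$(k,\beta)=\begin{cases}\big(2,\ \max\{\varepsilon,4(1-\alpha)\}\big)&\text{if }\alpha\ge3/4,\\[2pt] \big(\lceil4/\alpha\rceil,\ \sqrt{2\log(2\lceil4/\alpha\rceil)}\big)&\text{if }\alpha<3/4.\end{cases} \tag{8}$$
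In both cases $\beta\ge\varepsilon$. The algorithm uses two subroutines.

**Walk$(w,R,R')$.** While $R>R'$, do the following. Set $\rho=\min\{1,r_0/R\}$ and $u=\text{Direction}(P_{w,\rho},G,\rho R)$. Replace $w$ by $w+(R/10)u$, and then $R$ by $0.995R$. When the loop ends, return $w$.

**Prune$(\mathcal L)$.** Greedily select members of $\mathcal L$ at pairwise distances greater than $4\beta$, until $k$ have been selected or no more can be added. If fewer than $k$ were selected, return them. Otherwise form the open Voronoi cells of the $k$ selected points. Delete from $\mathcal L$ a selected point whose cell contains the fewest $X_i$, and start again.

> **Algorithm 2: High-accuracy list decoding**
>
> **Inputs:** Points $X_1,\dots,X_n$ and parameters $\alpha,\varepsilon,\delta$. Here $C_1$ is a large absolute constant.
>
> 1. Repeat $\lceil T^{C_1}\log(4/\delta)\rceil$ times: choose $i$ uniformly at random and run Walk$(X_i,2\sqrt d,\beta)$. Let $\mathcal L_0$ be the set of results.
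> 2. Let $\mathcal L_1=\text{Prune}(\mathcal L_0)$.
> 3. For each $w\in\mathcal L_1$, run Walk$(w,5\beta,\varepsilon)$ independently $\lceil e^{C_1t}\log(4/\delta)\rceil$ times. Return all the results.

### 4.2 Complexity Bounds

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for all $d\ge1$, $\mu\in\mathbb R^d$, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. Let $t$ and $T$ be as in (1). Given an $\alpha$-pure sample of $\gamma_\mu$ of size $n\ge T^C\log(1/\delta)$, Algorithm 2 runs in time $\mathrm{poly}(n)$ and returns at most $e^{Ct}\log(1/\delta)$ points. With probability at least $1-\delta$, one of them is within $\varepsilon$ of $\mu$.*

The full proof is in Appendix A.3. Uniform convergence gives a single event $\mathcal E$, of probability at least $1-\delta/2$, on which every pair passed to Algorithm 1 is regular. The same data can thus be reused at every step. The theorem then follows from two lemmas.

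**Lemma 2.** *Fix data and noise vectors in $\mathcal E$. If $\|w-\mu\|\le R$ and $R'\ge\varepsilon$, then Walk$(w,R,R')$ returns a point within $R'$ of $\mu$ with probability at least*
$$\exp\Big(-C\big[t+(1+a)\log_+(R/r_0)+\log_+(R/\varepsilon)\big]\Big).$$

**Lemma 3.** *On $\mathcal E$, if $\mathcal L$ contains a point within $\beta$ of $\mu$, then Prune$(\mathcal L)$ returns fewer than $k$ points, one of which is within $5\beta$ of $\mu$.*

For $\alpha\le1/2$ we have $1/\varepsilon\le2\sqrt t$, so $T^C=(2+d/t)^{O(t)}$. The list size matches the lower bound of Chen et al. (2025) up to the constant in the exponent. When also $d=O(t)$, the whole computation takes time $e^{O(t)}$ for constant $\delta$.

Returning to our two applications, we obtain the following.

**Corollary 1.** *Each of the following can be done with probability at least $0.9$.*

1. *Estimate $\mu$ to error $2\varepsilon$ from $O(t/\varepsilon^2)$ trusted samples, using $T^{O(1)}$ untrusted samples and time.*
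2. *For the mixture of Section 2.1.2, find a list of size $e^{O(t)}$ that contains an $\varepsilon$-approximation of every $\mu_i$, using $(2+d/t)^{O(t)}$ samples and time. Here $t=1+\log^2(2/\pi)/\varepsilon^2$.*

**Proof.** For the first claim, combine Theorem 2 and Lemma 1, each with $\delta=1/20$. For the second, apply Theorem 2 with $\alpha=\pi/2$ and $\delta=\pi/20$, and take a union bound over the at most $1/\pi$ components. ∎

## 5 The exponent is optimal for statistical queries

A statistical query algorithm (Kearns, 1998) submits functions $f:\mathbb R^d\to[-1,1]$ and receives their expectations under the data distribution, up to an additive tolerance $\eta$. Answering a general query of this kind from data takes order $\eta^{-2}$ samples.

**Theorem 3.** *Suppose that $\ell=\lfloor a^2/(256\varepsilon^2)\rfloor\ge1$ and $d\ge e^{20}\ell$. Consider a statistical query algorithm with tolerance $\eta=(\ell/d)^{\ell/8}$ that outputs at most $e^{d/4}$ points. Suppose that, for every distribution $\alpha\gamma_\mu+(1-\alpha)Q$ with $\|\mu\|=2\varepsilon$, one of these points is within $\varepsilon$ of $\mu$ with probability at least $2/3$. Then the algorithm makes at least $\frac14e^{\sqrt{d\ell}/8}$ queries in the worst case.*

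The proof is in Appendix A.4. Translating a polynomial of degree $\ell$ by $O(\varepsilon)$ changes its Gaussian norm by a factor of at most $e^{O(\varepsilon\sqrt\ell)}$. As long as the square of this factor is below $1/\alpha$, the outliers can cancel the effect of the shift on the first $2\ell-1$ moments.

Since $\ell=\Theta(t)$ and $e^{\sqrt{d\ell}}\ge(d/\ell)^{\ell}$, either the inverse tolerance or the number of queries must be $(d/t)^{\Omega(t)}$. This matches Theorem 2. Observe that, apart from choosing starting points, Algorithm 2 uses the data only through averages of bounded functions.

## 6 Conclusion

We have shown that high-accuracy list decoding of a Gaussian mean takes singly exponential time. One algorithm covers all inlier fractions, and its exponent agrees with a statistical query lower bound up to a constant factor. As a consequence, at any constant accuracy, semi-verified estimation and locating the components of a mixture with outliers both take quasi-polynomial time.

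Several directions remain. Our constants are large, and we have not tried to optimize them. The analysis relies on the tails of the inlier distribution, so it uses both the known covariance and the fact that the adversary cannot delete inliers. It would be interesting to know which other families admit a similar algorithm, and in particular whether linear regression does.

## A Appendix

### A.1 Mathematical preliminaries

The first lemma is standard. Part (b) is the Gaussian level-one inequality.

**Lemma 4.** *Let $A\subseteq\mathbb R^d$ be measurable with $\gamma(A)>0$, and let $z\sim\gamma$.*

*(a) For every $w\in\mathbb R^d$, $\gamma(A+w)\ge\gamma(A)^2e^{-\|w\|^2}$.*

*(b) $\|\mathbb E[z\mid z\in A]\|^2\le2\log(1/\gamma(A))$.*

**Proof.** We have $\gamma(A)=\gamma_w(A+w)$ and $\|d\gamma_w/d\gamma\|_\gamma^2=e^{\|w\|^2}$. Cauchy–Schwarz gives (a). For (b), let $\bar z$ be the conditional mean. By Jensen's inequality,
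$$e^{\|\bar z\|^2}\le\mathbb E\big[e^{\langle\bar z,z\rangle}\mid z\in A\big]\le e^{\|\bar z\|^2/2}/\gamma(A).\qquad∎$$

**Lemma 5.** *Let $\tau\ge4$, $b=100\tau$ and $m=\lceil b^2\rceil$. Then $p_*(x)=\big(1+b(x-2\tau)/m\big)^m$ satisfies (6).*

**Proof.** The first property is immediate. Write $h=b(x-2\tau)$. If $h\ge-m$, then $0\le1+h/m\le e^{h/m}$. If $h<-m$, then $|1+h/m|=-h/m-1\le e^{-h/m-2}$. So for all $x$,
$$p_*(x)^2\le e^{2h}+e^{-2h-4m}. \tag{9}$$
Taking $x=g\sim N(0,1)$ gives
$$\mathbb E\,p_*(g)^2\le e^{2b^2-4b\tau}+e^{2b^2+4b\tau-4m}\le2e^{2m}.$$

For the third property, multiply (9) by $(\tau-x)_+$. For $x\le\tau$, the first term becomes
$$e^{-2b\tau}(\tau-x)e^{-2b(\tau-x)}\le e^{-200\tau^2}.$$
Since $(\tau-x)_+\le e^{\tau-x}$, the second term has expectation at most
$$\exp\big(4b\tau+\tau+(2b+1)^2/2-4m\big)\le\exp(3b^2-4m)\le e^{-200\tau^2}.\qquad∎$$

We also use three standard facts about VC dimension (Blumer et al., 1989; Boucheron et al., 2005).

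- Threshold sets of functions from a linear space of dimension $D'$ have VC dimension $O(D')$.
- Intersections of at most $J\ge2$ such sets have VC dimension $O(D'J\log J)$.
- For a class of VC dimension $V$ and $n'$ i.i.d. samples, with probability at least $1-\delta$, all empirical probabilities are within $C\sqrt{(V+\log(2/\delta))/n'}$ of the true ones.

### A.2 Details from Section 2

**Proof (of Lemma 1).** Write the trusted sample mean as $\mu+z$, where $z\sim N(0,I_d/n_0)$. Fix $w^*\in\mathcal L$ within $\varepsilon$ of $\mu$, and let $b=\sqrt{2\log(|\mathcal L|/\delta)/n_0}$. By a union bound, with probability at least $1-\delta$, every $w\in\mathcal L$ has $\langle z,w-w^*\rangle\le b\|w-w^*\|$. The nearest point $\hat w$ then satisfies
$$\|\hat w-\mu\|^2-\|w^*-\mu\|^2\le2\langle z,\hat w-w^*\rangle\le2b\big(\|\hat w-\mu\|+\|w^*-\mu\|\big).$$
Hence $\|\hat w-\mu\|\le\varepsilon+2b$. ∎

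### A.3 Proofs from Section 4

#### A.3.1 The parameters and the event $\mathcal E$

From (1) we have $a\le t$ and $r_0^2\le2t$. Also $T\ge\max\{2^t,d,1/\varepsilon\}$, and so $1/\alpha\le T^2$.

Every call to Algorithm 1 made by a walk with $R'\ge\varepsilon$ has $r=\min\{R,r_0\}\in[\varepsilon,r_0]$. For such $r$ we have $\tau\le10\sqrt t$, and hence $m\le m_*:=\lceil10^6t\rceil$. Moreover,
$$D\le D_*:=\binom{2d+2m_*}{2m_*}\le\big(e(1+d/m_*)\big)^{2m_*}=T^{O(1)}.$$
By (2), each of $\Lambda$, $B$, $1/\zeta$, $1/\kappa$ and $N$ is at most $T^{O(1)}$, uniformly in $r$. We can therefore choose an integer $J=T^{O(1)}$ and a number $\kappa_*=T^{-O(1)}$ such that, for all $r\in[\varepsilon,r_0]$,
$$J\ge\max\{B/\zeta+2,\ k\},\qquad\kappa_*\le\min\{\kappa,\ \alpha\varepsilon/20\}.$$

Let $\mathcal C_j$ be the class of intersections of at most $J$ threshold sets of degree $2m_*$ in $\mathbb R^j$. The vectors $\xi_i$ are independent of the data and of its ordering. So the pairs $(X_i-\mu,\xi_i)$, taken over the inliers in the order in which they were drawn, are independent standard Gaussians in $\mathbb R^{2d}$. Let $\mathcal E$ be the event that:

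- the empirical measure of these pairs is within $\kappa_*$ of the standard Gaussian measure on every set in $\mathcal C_{2d}$; and
- $G$ is within $\kappa_*$ of $\gamma$ on every set in $\mathcal C_d$.

Both classes have VC dimension $O(D_*J\log J)=T^{O(1)}$. Thus $\Pr(\mathcal E)\ge1-\delta/2$ when $n\ge T^C\log(1/\delta)$ and $C$ is large enough.

The preimage of a set in $\mathcal C_d$ under an affine map $\mathbb R^{2d}\to\mathbb R^d$ lies in $\mathcal C_{2d}$. The inliers are at least an $\alpha$ fraction of the data. Hence, on $\mathcal E$,
$$P_{w,\rho}(A)\ge\alpha\gamma_{\rho(\mu-w)}(A)-\kappa_*\qquad\text{for all }w\in\mathbb R^d,\ \rho\in(0,1],\ A\in\mathcal C_d. \tag{10}$$
In particular, $(P_{w,\rho},G)$ is regular for $(\rho(\mu-w),r)$ for every $r\in[\varepsilon,r_0]$. This holds even if $w$ depends on the data. Taking $w=0$ and $\rho=1$ shows that (10) also applies to the original sample.

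#### A.3.2 Proof of Lemma 2

Consider one step with current radius $R$, and suppose that $\Delta=\|\mu-w\|\le R$. If $\Delta<R/2$, the new distance is at most $0.6R$, whatever direction is returned.

If $\Delta\ge R/2$, Theorem 1 applies with $\theta=\rho(\mu-w)$ and $r=\rho R$. Conditionally on the earlier steps, with probability at least $e^{-27\tau^2}$, the new squared distance is at most
$$\Delta^2-\frac{R\Delta}{50}+\frac{R^2}{100}\le0.99R^2\le(0.995R)^2.$$
The first inequality holds because the left side is increasing for $\Delta\in[R/2,R]$.

The invariant $\|w-\mu\|\le R$ is therefore maintained to the end with probability at least $\exp(-27\sum_j\tau_j^2)$, where $\tau_j$ is the value of $\tau$ at step $j$. The final radius is at most $R'$. It remains to bound the sum. From now on $R$ denotes the initial radius.

There are at most $1+200\log_+(R/r_0)$ steps with radius at least $r_0$. Each has $r=r_0$ and $\tau\le9r_0$. Together they contribute $O\big(t+(1+a)\log_+(R/r_0)\big)$.

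There are at most $1+200\log_+(R/\varepsilon)$ other steps. Their radii $r$ form a geometric sequence in $[\varepsilon,r_0]$ with ratio $0.995$, and $\tau^2\le3(16+r^2+16a^2/r^2)$. Together they contribute
$$O\big(1+\log_+(R/\varepsilon)+r_0^2+a^2/\varepsilon^2\big)=O\big(t+\log_+(R/\varepsilon)\big).\qquad∎$$

#### A.3.3 Proof of Lemma 3

Fix $w^*\in\mathcal L$ within $\beta$ of $\mu$. We show that $w^*$ is never deleted. The $k$ open cells are disjoint, so the cell of a deleted point holds at most a $1/k$ fraction of the data.

Suppose $w^*$ is among the selected points. Its cell is an intersection of $k-1$ open halfspaces. Each boundary is at distance more than $2\beta$ from $w^*$, so each halfspace contains the ball of radius $\beta$ around $\mu$. By (10), the fraction of the data in the cell is at least
$$\alpha\big(1-(k-1)\Phi(-\beta)\big)-\kappa_*. \tag{11}$$

If $\alpha<3/4$, then $(k-1)\Phi(-\beta)\le ke^{-\beta^2/2}=1/2$. So (11) exceeds $\alpha/4\ge1/k$.

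If $\alpha\ge3/4$, then $k=2$ and $\beta\le1$. Concavity of $\Phi$ on $[0,1]$ and $\Phi(1)>5/6$ give $\Phi(\beta)\ge1/2+\beta/3$. Since $1-\alpha\le\beta/4$ and $\beta\ge\varepsilon$, (11) is at least
$$\Phi(\beta)-(1-\alpha)-\kappa_*\ge\frac12+\frac\beta{12}-\frac\varepsilon{20}>\frac12.$$

In both cases $w^*$ survives. The returned set is a maximal $4\beta$-separated subset of the surviving list. It therefore has a member within $4\beta$ of $w^*$, and so within $5\beta$ of $\mu$. ∎

#### A.3.4 Proof of Theorem 2

Fix data and noise vectors in $\mathcal E$.

*Step 1.* The ball of radius $2\sqrt d$ around $\mu$ lies in $\mathcal C_d$, and has $\gamma_\mu$-measure at least $3/4$. By (10), a random data point lies in this ball with probability at least $\alpha/2$.

The function $x\mapsto x\log(2+d/x)$ is increasing, and $1+a\le2t$. Therefore
$$(1+a)\log_+\frac{2\sqrt d}{r_0}\le(1+a)\log\Big(2+\frac d{1+a}\Big)\le2t\log\Big(2+\frac dt\Big)\le2\log T.$$
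Also $t+\log(2\sqrt d/\varepsilon)=O(\log T)$. By Lemma 2, each repetition ends within $\beta$ of $\mu$ with probability at least $T^{-C_1}$, if $C_1$ is large enough. All repetitions fail with probability at most $\delta/4$.

*Step 2.* If Step 1 succeeds, then by Lemma 3 the list $\mathcal L_1$ contains a point within $5\beta$ of $\mu$.

*Step 3.* We claim that $\beta\le3r_0$ and $\beta\le10\varepsilon\sqrt t$. For $\alpha\ge3/4$, this follows from $\beta\le1$ and $\beta\le\max\{\varepsilon,4a\}$. For $\alpha<3/4$, we have $a>0.28$ and $k\le5/\alpha$, so
$$\beta^2\le2(a+\log10)\le5(1+a)\le85a^2\le85\varepsilon^2t.$$
By Lemma 2, each walk from the good point of $\mathcal L_1$ ends within $\varepsilon$ of $\mu$ with probability at least $e^{-C_1t}$. All of these walks fail with probability at most $\delta/4$. Including the complement of $\mathcal E$, the total failure probability is at most $\delta$.

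*Resources.* The output has at most $k\lceil e^{C_1t}\log(4/\delta)\rceil=e^{O(t)}\log(1/\delta)$ points. On every input, Algorithm 1 is called $T^{O(1)}\log(1/\delta)$ times. Each call performs at most $J$ iterations on matrices of order at most $D_*$ built from $2n$ points, and then $N$ membership tests for $K$. Prune makes at most $|\mathcal L_0|$ deletions. The total time is polynomial in $n$. ∎

### A.4 Proofs from Section 5

We first construct a one-dimensional distribution. In the next lemma, $\|\cdot\|_\gamma$ refers to $N(0,1)$.

**Lemma 6.** *For $\ell$ as in Theorem 3, there is a distribution $\nu=\alpha N(2\varepsilon,1)+(1-\alpha)Q_1$ on $\mathbb R$ whose first $2\ell-1$ moments agree with those of $N(0,1)$, and whose density $\psi$ with respect to $N(0,1)$ satisfies $\|\psi\|_\gamma^2\le e^{4\ell}$.*

**Proof.** The orthonormal Hermite polynomials satisfy
$$h_j'=\sqrt j\,h_{j-1},\qquad xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}.$$
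So differentiation has operator norm $\sqrt\ell$ on polynomials of degree at most $\ell$. Translation by $\pm4\varepsilon$ is the exponential of $\pm4\varepsilon$ times this operator, and has norm at most $e^{4\varepsilon\sqrt\ell}\le e^{a/4}$.

For $g\sim N(0,1)$, define the linear functional
$$F(q)=\mathbb E\,q(g)-\alpha\,\mathbb E\,q(g+4\varepsilon).$$
For every $p$ of degree at most $\ell$, we obtain
$$(1-e^{-a/2})\|p\|_\gamma^2\le F(p^2)\le(1-e^{-3a/2})\|p\|_\gamma^2\le3(1-e^{-a/2})\|p\|_\gamma^2. \tag{12}$$

A linear functional that is positive on the squares of nonzero polynomials of degree at most $\ell$ has a Gauss quadrature (Chihara, 1978, Chapter I). That is, there are distinct real nodes $x_1,\dots,x_\ell$ and positive weights $\omega_i$ such that $F(q)=\sum_i\omega_iq(x_i)$ whenever $\deg q\le2\ell-1$. Hence
$$\nu_0=\alpha N(4\varepsilon,1)+\sum_i\omega_i\delta_{x_i}$$
is a probability measure whose first $2\ell-1$ moments are those of $N(0,1)$.

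Next we bound the nodes. Let $p_i$ be the polynomial of degree $\ell-1$ that equals $1$ at $x_i$ and $0$ at the other nodes. Then $F(p_i^2)=\omega_i$ and $F(xp_i^2)=\omega_ix_i$. The Hermite recurrence gives $\|xp_i\|_\gamma^2\le4\ell\|p_i\|_\gamma^2$, so $F(x^2p_i^2)\le12\ell\omega_i$ by (12). Cauchy–Schwarz for the inner product $(p,p')\mapsto F(pp')$ now gives $x_i^2\le12\ell$.

Let $\nu$ be the law of $X/2+(\sqrt3/2)g$, where $X\sim\nu_0$ is independent of $g$. This operation preserves the agreement of the moments, and maps $N(4\varepsilon,1)$ to $N(2\varepsilon,1)$. The relative density of that component has squared norm $e^{4\varepsilon^2}\le e^4$. A Gaussian integral shows that the relative density of $N(x_i/2,3/4)$ has squared norm
$$(16/15)^{1/2}e^{x_i^2/5}\le2e^{12\ell/5}.$$
Both quantities are at most $e^{4\ell}$. The lemma follows by convexity of the norm. ∎

**Proof (of Theorem 3).** For a unit vector $v$, let $P_v$ have density $\psi_v(x)=\psi(x_v)$ with respect to $\gamma$. Then $P_v=\alpha\gamma_{2\varepsilon v}+(1-\alpha)Q_v$ for some distribution $Q_v$.

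By Lemma 6, $\psi=1+\sum_{j\ge2\ell}c_jh_j$ with $\sum_jc_j^2\le e^{4\ell}$. For unit vectors $v$ and $v'$,
$$\big|\mathbb E_\gamma(\psi_v-1)(\psi_{v'}-1)\big|=\Big|\sum_{j\ge2\ell}c_j^2\langle v,v'\rangle^j\Big|\le e^{4\ell}|\langle v,v'\rangle|^{2\ell}. \tag{13}$$
Let $v$ be uniform on the sphere. We use the cap bound $\Pr(\langle v,v'\rangle\ge b)\le e^{-db^2/2}$, valid for any fixed unit vector $v'$ and $b\in[0,1]$ (Ball, 1997, Lemma 2.2).

Fix a query $f$. Let $U=\{v:\mathbb E_{P_v}f-\mathbb E_\gamma f>\eta\}$ and $s=\Pr(v\in U)$. Since $\|f\|_\gamma\le1$, Cauchy–Schwarz gives
$$s\eta\le\big\|\mathbb E_v[\mathbf 1_U(v)(\psi_v-1)]\big\|_\gamma.$$
Square this inequality and apply (13). Splitting the pairs $(v,v')$ according to whether $|\langle v,v'\rangle|\le(\ell/d)^{1/4}$ gives
$$s^2\eta^2\le e^{4\ell}\big(s^2\eta^4+2e^{-\sqrt{d\ell}/2}\big).$$
Because $d/\ell\ge e^{20}$, we have $e^{4\ell}\eta^2\le1/2$, and therefore
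$$s^2\le4e^{4\ell}(d/\ell)^{\ell/4}e^{-\sqrt{d\ell}/2}\le e^{-\sqrt{d\ell}/4}.$$
The same bound holds for $-f$. So $\mathbb E_\gamma f$ is a valid answer for $P_v$, except with probability $2e^{-\sqrt{d\ell}/8}$ over $v$.

Suppose the algorithm makes at most $M$ queries. Let the oracle answer $\mathbb E_\gamma f$ whenever this is valid, and $\mathbb E_{P_v}f$ otherwise. Fix the algorithm's random bits, and consider the run in which every answer is $\mathbb E_\gamma f$. Its queries and its list do not depend on $v$. The actual run agrees with it except with probability $2Me^{-\sqrt{d\ell}/8}$.

If a point $w$ is within $\varepsilon$ of $2\varepsilon v$, then $w\ne0$ and $\langle w/\|w\|,v\rangle\ge\sqrt3/2$. A fixed list of at most $e^{d/4}$ points therefore succeeds with probability at most $e^{d/4}e^{-3d/8}=e^{-d/8}$. Averaging over the random bits,
$$\frac23\le2Me^{-\sqrt{d\ell}/8}+e^{-d/8}.$$
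Hence $M\ge\frac14e^{\sqrt{d\ell}/8}$. ∎

## References

M.-F. Balcan, A. Blum, and S. Vempala. A discriminative framework for clustering via similarity functions. *STOC*, 2008.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. *STOC*, 2017.

Z. Chen, S. Compton, D. Kane, and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

Y. Cherapanamjeri, S. Mohanty, and M. Yau. List decodable mean estimation in nearly linear time. *FOCS*, 2020.

T. S. Chihara. *An Introduction to Orthogonal Polynomials*. Gordon and Breach, 1978.

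A. De, E. Mossel, and J. Neeman. Is your function low-dimensional? *COLT*, 2019.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

I. Diakonikolas and D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*, 2020.

I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021.

I. Diakonikolas, D. Kane, and T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

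I. Diakonikolas, L. Ren, and N. Zarifis. Reliable learning of halfspaces under Gaussian marginals. *NeurIPS*, 2024.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 2017.

S. Goel, A. Shetty, K. Stavropoulos, and A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.

V. Kanade and J. Thaler. Distribution-independent reliable learning. *COLT*, 2014.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.

P. Kothari, J. Steinhardt, and D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.
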